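# EDGE-DISJOINT PATHS WITH MIXED HOP LIMITS AND POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph with terminals $s,t$ and edge costs, we look for a cheapest subgraph containing $k$ edge-disjoint $st$-paths, each with its own hop limit. If the limits are all 2, all 3, or all infinite, the associated polytope is known to have a small flow formulation. We ask what happens when the limits are mixed. For $p$ paths of at most two edges and $q$ unrestricted paths, we give an integer programming formulation with a half-integral relaxation, and a polynomial time algorithm. Nevertheless, on a complete graph with at least $2p+2q+2$ nodes, every linear or semidefinite extended formulation of the polytope has size $2^{\Omega(\min\{p,q\})}$. Consequently, if $k$ is arbitrary and the limits come from a fixed subset of $\{2,3,\dots,\infty\}$, then formulations of polynomial size exist only in the three known cases. The proof also shows that the exact bipartite matching polytope has exponential semidefinite extension complexity.

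**Key words.** survivable network, edge-disjoint paths, hop-constraints, extended formulation, semidefinite programming

**AMS subject classifications.** 90B10, 90C22, 90C27, 90C57

## 1. Introduction.

Let $G=(N,E)$ be a graph with terminals $s$ and $t$, let $c\in\mathbb R^E$, and let $L_1,\dots,L_k\in\{2,3,\dots,\infty\}$. The *mixed hop-constrained paths problem* (MHPP) asks for a cheapest edge set containing $k$ edge-disjoint $st$-paths, the $i$th of which has at most $L_i$ edges. The convex hull of the incidence vectors of the feasible edge sets, or *solutions*, is the *MHPP polytope*. We denote it by $P_{p,q}(G,L)$ when $p$ of the limits are 2 and the other $q=k-p$ are $L$.

Unequal limits are natural in survivable network design, since a backup route may be allowed more delay than a working route. The known complete descriptions, however, concern a common limit. Huygens, Mahjoub, and Pesneau [13] described the polytope for two paths with common limit 2 or 3. Their theorem was extended to every $k$ by Dahl et al. [8] for the limit 2 and by Bendali et al. [2] for the limit 3. Without limits, the problem is a minimum cost flow problem. We ask whether these three cases can be combined.

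The mildest combination is that of 2 and $\infty$. Put $I=N\setminus\{s,t\}$ and, for $W\subseteq I$, let
$$T(W)=[s,t]\cup[W,t]\cup[s,I\setminus W].$$
For $W\ne\emptyset,I$, this is a 2-path-cut in the sense of [13]. Let $Q_{p,q}(G)$ be the polytope given by
$$x(\delta(W\cup\{s\}))\ge p+q\quad\text{for all }W\subseteq I,\tag{1.1}$$
$$x(T(W))\ge p\quad\text{for all }W\subseteq I,\tag{1.2}$$
$$0\le x(e)\le1\quad\text{for all }e\in E.\tag{1.3}$$
We show that $Q_{p,q}(G)$ is half-integral, that its integer hull is $P_{p,q}(G,\infty)$, and that one can optimize over this hull in polynomial time. Our main result is that the hull still requires extended formulations of exponential size, even semidefinite ones.

This leads to the following classification. Here the limits are drawn from a fixed nonempty set $\Lambda$, the number $k$ is part of the input, and sizes refer to the worst case.

| $\Lambda$ | Size of formulations | Minimum cost problem |
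|---|---|---|
| $\{2\}$, $\{3\}$, $\{\infty\}$ | linear (known) | polynomial (known) |
| $\{2,\infty\}$ | exponential | polynomial |
| $\{2,3\}$ | exponential | equivalent to assignment with a bound on red edges |
| any other | exponential | NP-hard |

To our knowledge, these questions have not been studied for mixed limits. Gouveia and Leitner [10] use different limits before and after a failure, in a model that does not require disjoint paths. Botton et al. [6] give mixed integer formulations for any common limit. For a common finite limit $L\ge4$, NP-hardness is due to Itai, Perl, and Shiloach [14] and Bley and Neto [4].

Rothvoss [19] proved that the matching polytope has no linear formulation of subexponential size. The result closest to ours is the same statement for bipartite perfect matchings with a prescribed, or an odd, number of red edges, due to Jia, Svensson, and Yuan [15]; see also [16]. We strengthen their theorem for a prescribed number to semidefinite formulations. Exponential semidefinite lower bounds were recently obtained for matchings in a preprint of OpenAI [17], and for stable sets and other problems by Pelleriti and Pokutta [18].

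Our lower bound follows the plan of [17]. A parity system on an expander is realized by cells of nodes, the norm of a weighted Gram matrix is controlled cell by cell, and a functional of Grigoriev's type [11] gives the conclusion. The smoothing theorem of [17] does not apply here, because it requires averages over a cell to be nearly constant, and ours are not. We use only that these averages are close to one another. We prove this by an exchange argument in the spirit of [19], in which the short paths and the unused nodes play the decisive role. We also replace the orthogonal splitting lemma of [17] by a classical inequality for matrix square roots. No result of [17] is assumed.

Section 2 gives the integer programming formulation. In section 3 we state the main result and introduce the inequalities behind it. Section 4 contains three lemmas, from which the result is derived in section 5. The algorithm is given in section 6 and the classification in section 7. Section 8 lists some open questions.

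We end this section with notation. Graphs are undirected and may have multiple edges, but $K_n$ is simple. We write $[X,Y]$ for the set of edges between $X$ and $Y$, $\delta(X)=[X,N\setminus X]$, and $x(F)=\sum_{e\in F}x(e)$. An *$L$-$st$-path* is an $st$-path with at most $L$ edges. The Frobenius norm is denoted by $\|\cdot\|$, and psd means symmetric positive semidefinite.

The *semidefinite extension complexity* $\operatorname{sxc}(P)$ is the least $r$ such that $P$ is an affine image of an affine section of the cone of psd matrices of order $r$. It is a lower bound on the number of inequalities in any linear extended formulation, and it does not increase on passing to a face. A *slack matrix* of $P$ lists the slacks of some valid inequalities at some points of $P$. A *psd factorization of order $r$* of a matrix $S$ consists of psd matrices $A_a,B_b$ of order $r$ with $S(a,b)=\operatorname{tr}(A_aB_b)$. By the factorization theorem [9], every slack matrix of $P$ has a psd factorization of order at most $\operatorname{sxc}(P)+1$.

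## 2. Formulation for the limits 2 and $\infty$.

LEMMA 2.1. *A vector $x\in[0,1]^E$ belongs to $Q_{p,q}(G)$ if and only if, with capacities $x$, one can simultaneously send $p$ units along 2-$st$-paths and $q$ further units along arbitrary $st$-paths. If $x$ is integral, the flows can be chosen integral.*

*Proof.* The condition is sufficient because every 2-$st$-path meets every $T(W)$ and every $st$-path meets every $st$-cut. Conversely, let $x\in Q_{p,q}(G)$. Then
$$x([s,t])+\sum_{w\in I}\min\{x([s,w]),x([w,t])\}=\min_W x(T(W))\ge p,$$
so $p$ units can be sent along 2-$st$-paths. Such a path has exactly one edge in each $st$-cut. Hence every $st$-cut retains capacity at least $q$, and the max-flow min-cut theorem supplies the other $q$ units. Both steps preserve integrality. □

The following is an immediate consequence.

THEOREM 2.2. *$P_{p,q}(G,\infty)$ is the convex hull of the integer points of $Q_{p,q}(G)$.*

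## 3. The MHPP polytope.

A *routing* in $K_n$ is a pair $b=(D,M)$, where $D\subseteq I$ has $p$ nodes and $M$ consists of $q$ disjoint ordered pairs of distinct nodes of $I\setminus D$. The nodes of $D$ are *direct*. In a pair $(u,v)\in M$, $u$ is the *tail* and $v$ the *head*. The remaining nodes of $I$ are *unused*, and their set is denoted by $U$. Let $x^b$ be the incidence vector of the union of the paths $(s,w,t)$, $w\in D$, and $(s,u,v,t)$, $(u,v)\in M$.

Our main result is the following.

THEOREM 3.1. *There are constants $\kappa>0$ and $p_0$ with the following property. Let $p,q\ge p_0$ and $n\ge2p+2q+2$. If a polytope $\Pi\subseteq P_{p,q}(K_n,\infty)$ contains $x^b$ for every routing $b$, then*
$$\operatorname{sxc}(\Pi)\ge2^{\kappa\min\{p,q\}}.$$
*In particular, this holds for $\Pi=P_{p,q}(K_n,L)$ whenever $3\le L\le\infty$.*

The proof is given in section 5. The theorem also covers the node-disjoint version of the problem, since the paths of a routing are internally node-disjoint.

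For $p=q=\lfloor(n-2)/4\rfloor$ and $L\in\{3,\infty\}$, the order of the exponent is optimal. Indeed, there are fewer than $2^n$ choices for the $p$ short paths, and each leaves a polytope with a formulation of size $O(n^2)$; see Theorem 7.1(i). Balas's construction [1] then gives a linear formulation of size $2^{O(n)}$.

Let $P^=$ be the face of $P_{p,q}(G,\infty)$ given by
$$x(\delta(s))=x(\delta(t))=p+q,\qquad x([s,t])=0.$$
A *label* of a node set is a pair $(W,R)$ of its subsets. A label of $I$ is *odd* if $|R|-p$ is odd.

LEMMA 3.2. *If $G$ is simple and $(W,R)$ is an odd label, then*
$$2x(T(W))+|R|-x([R,\{s,t\}])+x([R,I\setminus R])\ge p+1\tag{3.1}$$
*is valid for $P^=$.*

*Proof.* Let $x\in P^=$ be the incidence vector of a solution $F$. Let $D$ be the set of nodes of $I$ joined in $F$ to both terminals, and $U$ the set of those joined to neither. Then $x(T(W))\ge|D|\ge p$. The left-hand side of (3.1) is therefore an integer which is at least
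$$2|D|-|D\cap R|+|U\cap R|+x([R,I\setminus R])\ge p.$$
Suppose that it equals $p$. Then $|D|=p$, $D\subseteq R$, $U\cap R=\emptyset$, and $F$ misses $[R,I\setminus R]$. Thus $F$ has exactly $|R|+p$ edges between $R$ and the terminals, an odd number. All these edges lie on the $p+q$ paths of $F$. But each path has all or none of its inner nodes in $R$, and so it uses two or none of them, a contradiction. □

These inequalities are needed even for two paths. Let $p=q=1$, and let $G$ consist of the paths $(s,w_1,t)$, $(s,w_2,t)$, $(s,u,v,t)$ and the edge $w_1w_2$. Put $x=1$ on $sw_1$ and $w_2t$, and $x=1/2$ elsewhere. By Lemma 2.1, $x\in Q_{1,1}(G)$. It satisfies the equations of $P^=$ but violates (3.1) for $W=\{w_1,u\}$ and $R=\{w_1,w_2\}$.

For $G=K_n$, let $S(a,b)$ be the slack of (3.1) for the odd label $a=(W,R)$ at $x^b$. Let $g(a,b)$ count the tails outside $W$ and the heads in $W$. Let $\sigma(a,b)$ count the pairs of $M$ with exactly one node in $R$. Since $x^b(T(W))=p+g(a,b)$, we have
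$$S(a,b)=2g(a,b)+|D\setminus R|+|U\cap R|+\sigma(a,b)-1.\tag{3.2}$$

THEOREM 3.3. *If $n\ge2p+2q+2$, every psd factorization of $S$ has order $2^{\Omega(\min\{p,q\})}$.*

This theorem is also proved in section 5. It has the following consequence for exact matchings.

COROLLARY 3.4. *The convex hull of the permutation matrices of order $6p$ and trace $p$ has semidefinite extension complexity $2^{\Omega(p)}$.*

*Proof.* Take $q=p$ and $|I|=4p$. Index the matrices by $I$ and $2p$ extra elements, and consider the face on which all entries with two extra indices vanish. A vertex $z$ of this face has $2p$ ones in $I\times I$, of which $p$ are diagonal. Define $x(st)=0$ and, for $u,v\in I$,
$$x(su)=\sum_{w\in I}z_{uw},\qquad x(vt)=\sum_{w\in I}z_{wv},\qquad x(uv)=z_{uv}+z_{vu}\quad(u\ne v).$$
The ones of $z$ in $I\times I$ give $p$ paths of length 2 and $p$ paths of length 3. Two of these can share an edge only if they are $(s,u,v,t)$ and $(s,v,u,t)$, and these can be replaced by $(s,u,t)$ and $(s,v,t)$. Hence $\min\{x,1\}\in P^=$. The edges inside $I$ have nonnegative coefficients in (3.1), so $x$ satisfies (3.1). Every $x^b$ arises from some $z$. Thus $S$ is a slack matrix of the face. □

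If the diagonal is colored red, this polytope is a face of the exact bipartite matching polytope of [15].

## 4. Structural properties.

Fix an integer $h\ge1$. A *cell* is a set of $4h+3$ nodes together with a parity $\beta\in\{0,1\}$. A *frame* $\omega$ places its nodes bijectively in the following positions: three *ports*, $h$ tail-head pairs, $h$ direct positions, and $h$ unused positions. A *state* is a label of the three ports in which $|R|\equiv\beta\pmod2$. There are 32 states.

Given a frame $\omega$ and a state $\alpha$, we label the cell at random, using $3h$ independent fair coins.

- The ports are labeled according to $\alpha$.
- In each pair, the tail is in $W$ and the head is not. A coin decides whether both or neither are in $R$.
- Each direct node is in $R$. A coin decides whether it is in $W$.
- Each unused node is outside $R$. A coin decides whether it is in $W$.

The outcome lies in the set $X$ of labels of the cell with $|R|\equiv h+\beta\pmod2$. Let $\nu$ be its distribution when $\omega$ and $\alpha$ are also chosen uniformly and independently. For a matrix-valued function $Z$ on $X$, let $T_\alpha Z(\omega)$ be the expectation of $Z$ over the coins. The first lemma shows that this average hardly depends on the state.

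LEMMA 4.1. *For all states $\alpha,\alpha'$ and a uniform frame $\omega$,*

(i) $\mathbb E_\omega\|T_\alpha Z\|^2\le32\,\mathbb E_\nu\|Z\|^2$,

(ii) $\mathbb E_\omega\|T_\alpha Z-T_{\alpha'}Z\|^2\le 2^{17}h^{-1}\,\mathbb E_\nu\|Z\|^2$.

*Proof.* For a fixed state and a uniform frame, the distribution of the label is at most $32\nu$. Jensen's inequality now gives (i).

Call two states *adjacent* if they differ only in one of the following ways.

(a) One port enters or leaves $W$.

(b) Two ports, exactly one of which is in $W$, both enter or both leave $R$.

Let $\alpha,\alpha'$ be adjacent, and choose between them by an additional fair coin $\xi_0$. In case (a), the port is then labeled by the rule for a direct node if it is in $R$, and by the rule for an unused node otherwise. In case (b), the two ports are labeled by the rule for a pair. In both cases, we have $h+1$ positions, or pairs of positions, that follow the same rule. Let $\xi_0,\dots,\xi_h\in\{-1,1\}$ be their coins, all read with the same convention, and put
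$$Z_j(\omega)=\mathbb E[\xi_jZ\mid\omega].$$
By Bessel's inequality,
$$\sum_{j=0}^h\mathbb E_\omega\|Z_j\|^2\le32\,\mathbb E_\nu\|Z\|^2.$$
Exchanging the nodes placed at $0$ and $j$, together with $\xi_0$ and $\xi_j$, leaves the label unchanged. This exchange preserves the uniform distribution on frames, so the $h+1$ terms are equal. As $T_\alpha Z-T_{\alpha'}Z=\pm2Z_0$, we obtain (ii) for adjacent states, with 128 in place of $2^{17}$.

Moves of type (a) change $W$ arbitrarily. Combined with (b), they allow us to flip any two ports that are both in or both outside $R$. Thus every state can be moved to one with $R=\emptyset$ if $\beta=0$, and to one with all ports in $R$ if $\beta=1$. Hence any two states are joined by at most 31 moves. The triangle inequality and $128\cdot31^2<2^{17}$ complete the proof. □

Let $Y=\{y\in\{0,1\}^3:y_1+y_2+y_3\equiv\beta\pmod2\}$. The functions $\chi_0=1$ and $\chi_j(y)=(-1)^{y_j}$, $j=1,2,3$, form an orthonormal basis for the uniform distribution on $Y$. The product of two of them is again one of them, up to sign. For $\zeta\in\{0,1,2,3\}$, put $|\zeta|=0$ if $\zeta=0$ and $|\zeta|=1$ otherwise.

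LEMMA 4.2. *Let $\lambda\ge1$, and let $Z_y$, $y\in Y$, be psd matrices of order $r$. There is a psd matrix $Z'$ of order $4r$, with blocks $Z'_{\zeta\zeta'}$ of order $r$, such that*
$$Z_y=\sum_{\zeta,\zeta'}\lambda^{-|\zeta|-|\zeta'|}\chi_\zeta(y)\chi_{\zeta'}(y)Z'_{\zeta\zeta'}\quad\text{for all }y\in Y,$$
$$\|Z'\|\le\max_y\|Z_y\|+3\lambda^2\max_{y,y'}\|Z_y-Z_{y'}\|.$$

*Proof.* For a symmetric matrix $H$, let $\|H\|_4=\|H^2\|^{1/2}$ be its Schatten 4-norm. For psd matrices $A,B$, we have the classical inequality
$$\|A^{1/2}-B^{1/2}\|_4^2\le\|A-B\|\tag{4.1}$$
(see [3, Chapter X]). To verify it, take an orthonormal basis of eigenvectors $v_j$ of $A^{1/2}-B^{1/2}$, with eigenvalues $\theta_j$. Then
$$|v_j^{\mathsf T}(A-B)v_j|=|\theta_j|\,v_j^{\mathsf T}(A^{1/2}+B^{1/2})v_j\ge\theta_j^2,$$
and summing the squares gives (4.1).

Put $H_\zeta=\frac14\sum_y\chi_\zeta(y)Z_y^{1/2}$, so that $Z_y^{1/2}=\sum_\zeta\chi_\zeta(y)H_\zeta$. Let
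$$V=[\,H_0\ \ \lambda H_1\ \ \lambda H_2\ \ \lambda H_3\,],\qquad Z'=V^{\mathsf T}V.$$
Squaring the expansion of $Z_y^{1/2}$ gives the required identity. Moreover,
$$\|Z'\|=\|VV^{\mathsf T}\|\le\|H_0\|_4^2+\lambda^2\sum_{\zeta\ne0}\|H_\zeta\|_4^2.$$
By convexity, $\|H_0\|_4^2\le\max_y\|Z_y\|$. For $\zeta\ne0$, the function $\chi_\zeta$ has mean zero. We may therefore replace $Z_y^{1/2}$ by $Z_y^{1/2}-Z_{y'}^{1/2}$, with $y'$ fixed, in the definition of $H_\zeta$. By (4.1), $\|H_\zeta\|_4^2\le\max_y\|Z_y-Z_{y'}\|$. □

There is a constant $\gamma>0$ such that, for every large even $m$, some cubic graph $\Gamma$ on $\{1,\dots,m\}$ has at least $\gamma j$ edges leaving each set of $j\le m/2$ nodes [5]. Let $\mathcal E$ be its edge set, and put $\varepsilon=\gamma/(9(\gamma+3))$.

Choose parities $\beta_1,\dots,\beta_m$ with odd sum. Let $Y_i$ be the set $Y$ for the parity $\beta_i$, with coordinates $y_{i,e}$ indexed by the three edges $e$ at $i$. On $\mathcal Y=\prod_iY_i$, define
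$$f(y)=|\{e=ij\in\mathcal E:y_{i,e}\ne y_{j,e}\}|-1.$$
For $\zeta\in\{0,1,2,3\}^m$, let $\chi_\zeta(y)=\prod_i\chi_{\zeta_i}(y_i)$ and $|\zeta|=\sum_i|\zeta_i|$. The $\chi_\zeta$ form a basis of the real functions on $\mathcal Y$. The next lemma is a version of the construction in [11], [17].

LEMMA 4.3. *There is a linear functional $\mathcal L$ on the real functions on $\mathcal Y$ such that*

(i) $\mathcal L(f)=-1$,

(ii) $|\mathcal L(\chi_\zeta\chi_{\zeta'})|\le1$ *for all $\zeta,\zeta'$,*

(iii) *the matrix $(\mathcal L(\chi_\zeta\chi_{\zeta'}))$, restricted to $|\zeta|,|\zeta'|\le\varepsilon m$, is psd.*

*Proof.* For $J\subseteq\mathcal E$, let
$$\psi_J=\prod_{e=ij\in J}(-1)^{y_{i,e}+y_{j,e}}.$$
Let $\partial J$ be the set of nodes incident to exactly one or two edges of $J$. Then $\psi_J=\pm\chi_\zeta$ for some $\zeta$ whose nonzero coordinates are exactly those in $\partial J$. Also, $\psi_J\psi_{J'}=\psi_{J\triangle J'}$ and $\psi_{\mathcal E}=-1$. Since $\Gamma$ is connected, $\psi_J=\pm\psi_{J'}$ holds only if $J'$ is $J$ or its complement.

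We may thus define $\mathcal L(\psi_J)=1$ for $|J|<|\mathcal E|/2$, and let $\mathcal L$ vanish on the basis functions that are not $\pm\psi_J$ for such a $J$. Then (ii) holds. So does (i), because $f=\sum_e(1-\psi_{\{e\}})/2-\psi_\emptyset$.

*Claim.* If $|\partial J|\le2\varepsilon m$, then $J$ or its complement has fewer than $|\mathcal E|/4$ edges.

*Proof.* Let $K$ be the set of nodes with all three edges in $J$. By complementing $J$ if necessary, we may assume that $|K|\le m/2$. Every edge leaving $K$ ends in $\partial J$, so $\gamma|K|\le3|\partial J|$. Every edge of $J$ has both ends in $K\cup\partial J$. Hence
$$|J|\le\tfrac32(1+3/\gamma)|\partial J|\le\tfrac29|\mathcal E|.\qquad\square$$

Call $\zeta,\zeta'$ equivalent if $\chi_\zeta\chi_{\zeta'}=\pm\psi_J$ for some $J$. The matrix in (iii) is block diagonal with respect to this equivalence relation. Fix an index $\zeta^0$ in one block. By the claim, every $\zeta$ in that block satisfies $\chi_\zeta\chi_{\zeta^0}=\tau_\zeta\psi_{J_\zeta}$ with $\tau_\zeta=\pm1$ and $|J_\zeta|<|\mathcal E|/4$. Therefore
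$$\mathcal L(\chi_\zeta\chi_{\zeta'})=\tau_\zeta\tau_{\zeta'}\mathcal L(\psi_{J_\zeta\triangle J_{\zeta'}})=\tau_\zeta\tau_{\zeta'},$$
and the block is psd. □

## 5. Proof of Theorems 3.1 and 3.3.

By Lemma 3.2, $S$ is a slack matrix of the face $\Pi\cap P^=$ of $\Pi$. It thus suffices to prove Theorem 3.3. Fix the absolute constants
$$\lambda=544^{1/\varepsilon},\qquad h=\lceil2^{24}\lambda^4\rceil.$$
Let $m$ be the largest even integer not exceeding $\min\{p,q\}/(h+2)$. We may assume that $m$ is large. Take $\Gamma$ and $\beta_1,\dots,\beta_m$ as above, and orient the edges of $\Gamma$ arbitrarily.

*Step* 1. *A submatrix.* Choose $m$ disjoint cells in $I$, with parities $\beta_i$, label sets $X_i$, and distributions $\nu_i$. The ports of cell $i$ correspond to the edges of $\Gamma$ at $i$.

A list of frames $\omega=(\omega_1,\dots,\omega_m)$ specifies $mh$ direct nodes, $mh$ unused nodes, and $mh$ pairs. For each edge $e$ oriented from $i$ to $j$, add the pair whose tail is port $e$ of cell $i$ and whose head is port $e$ of cell $j$. Outside the cells, fix $p-mh$ direct nodes and $q-mh-3m/2$ pairs. There is room for all this, since $n-2\ge p+2q+mh$. We obtain a routing $b(\omega)$.

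Extend each $a\in\prod_iX_i$ to a label of $I$ by adding the outside direct nodes to $R$ and the outside tails to $W$. This label is odd, since
$$|R|\equiv p-mh+\sum_i(h+\beta_i)\equiv p+1\pmod2.$$
The outside nodes contribute nothing to (3.2). Hence
$$S(a,b(\omega))\le\Delta:=3m(4h+3).$$

Let $S(a,b(\omega))=\operatorname{tr}(A_aB_\omega)$ be a psd factorization of this submatrix of minimum order $r$. We rescale it in a standard way (compare [7]). By minimality, $\sum_aA_a$ is nonsingular. Choose a matrix of maximum determinant in the convex hull of the $A_a$. After applying a congruence to the $A_a$ and the inverse congruence to the $B_\omega$, we may assume that it is the identity. Differentiating the determinant toward $A_a$ gives $\operatorname{tr}A_a\le r$. Also, $\operatorname{tr}B_\omega$ is a convex combination of entries of the submatrix. Consequently,
$$\|A_a\|\le r,\qquad\|B_\omega\|\le\Delta.\tag{5.1}$$

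*Step* 2. *Averaging.* We identify $y_i\in Y_i$ with the state of cell $i$ in which port $e$ is in $R$ if and only if $y_{i,e}=1$, and in $W$ if and only if $e$ leaves $i$. Let $T_{i,y_i}$ be the corresponding average, acting on the variable $a_i$.

Fix $\omega$ and $y\in\mathcal Y$. Whatever the coins, the first three terms of (3.2) vanish. The pairs counted by $\sigma$ are exactly those of the edges $e=ij$ with $y_{i,e}\ne y_{j,e}$. Therefore
$$f(y)=\operatorname{tr}\big((T_{1,y_1}\cdots T_{m,y_m}A)(\omega)\,B_\omega\big).\tag{5.2}$$

*Step* 3. *Gram matrices.* For $i=0,\dots,m$, we construct psd matrices $Z^i$ of order $4^ir$, depending on $\omega_1,\dots,\omega_i,a_{i+1},\dots,a_m$. They will satisfy, for all $y\in Y_1\times\dots\times Y_i$,
$$T_{1,y_1}\cdots T_{i,y_i}A=\sum_{\zeta,\zeta'\in\{0,1,2,3\}^i}\lambda^{-|\zeta|-|\zeta'|}\chi_\zeta(y)\chi_{\zeta'}(y)Z^i_{\zeta\zeta'},\tag{5.3}$$
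$$\mathbb E\|Z^i\|^2\le17^{2i}r^2.\tag{5.4}$$
In (5.4), all arguments are independent, the frames are uniform, and $a_j$ has distribution $\nu_j$.

By (5.1), we can take $Z^0=A$. Given $Z^{i-1}$, apply Lemma 4.2, for each value of the arguments, to the four psd matrices $T_{i,y_i}Z^{i-1}$, $y_i\in Y_i$. Let $Z^i$ be the result. The scalar coefficients in (5.3) for $i-1$ do not depend on $a_i$. Applying $T_{i,y_i}$ to that identity and substituting the identity of Lemma 4.2 gives (5.3) for $i$. Furthermore,
$$\|Z^i\|^2\le2\sum_{y_i}\|T_{i,y_i}Z^{i-1}\|^2+18\lambda^4\sum_{\{y_i,y_i'\}}\|T_{i,y_i}Z^{i-1}-T_{i,y'_i}Z^{i-1}\|^2,$$
where the sums have four and six terms, respectively. Apply Lemma 4.1 in cell $i$ with the other arguments fixed, and then average over them. This yields
$$\mathbb E\|Z^i\|^2\le(256+108\cdot2^{17}\lambda^4/h)\,\mathbb E\|Z^{i-1}\|^2\le17^2\,\mathbb E\|Z^{i-1}\|^2,$$
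which proves (5.4).

*Step* 4. *Conclusion.* By (5.4), there is an $\omega$ with $\|Z^m(\omega)\|\le17^mr$. Put
$$\Theta_{\zeta\zeta'}=\operatorname{tr}(Z^m_{\zeta\zeta'}(\omega)B_\omega).$$
The matrix $\Theta$ is psd because $Z^m(\omega)$ and $B_\omega$ are. By (5.1), its entries are at most $17^mr\Delta$ in absolute value. From (5.2), (5.3), and Lemma 4.3(i), we get
$$-1=\sum_{\zeta,\zeta'}\lambda^{-|\zeta|-|\zeta'|}\,\Theta_{\zeta\zeta'}\,\mathcal L(\chi_\zeta\chi_{\zeta'}).$$
By Lemma 4.3(iii), the terms with $|\zeta|,|\zeta'|\le\varepsilon m$ add up to an inner product of two psd matrices, which is nonnegative. There are at most $16^m$ other terms. By Lemma 4.3(ii), each is at most $\lambda^{-\varepsilon m}17^mr\Delta$ in absolute value. Hence
$$1\le(272/544)^m\,r\Delta,$$
that is, $r\ge2^m/(3m(4h+3))$. As $h$ is a constant and $m=\Omega(\min\{p,q\})$, the proof is complete. □

## 6. A polynomial algorithm for the limits 2 and $\infty$.

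In this section $G$ is arbitrary and $k=p+q\le|E|$. Edges of negative cost belong to every optimal solution, so we may include them, reset their costs to zero, and assume that $c\ge0$.

We build a network on the nodes $s,t$ and $w^+,w,w^-$, for $w\in I$. Each edge $sw$, $wt$, or $st$ gives an arc $(s,w^+)$, $(w^-,t)$, or $(s,t)$, respectively. Each edge $uv$ inside $I$ gives the arcs $(u,v)$ and $(v,u)$. These arcs have capacity 1 and the cost of their edge. We add the arcs $(w^+,w)$, $(w,w^-)$, and $(w^+,w^-)$, with capacity $k$ and cost 0. The arcs $(w^+,w^-)$ and $(s,t)$ are called *short*. By a *flow* we mean an $st$-flow $\phi$ of value $k$, and $\rho(\phi)$ denotes its total value on the short arcs.

By Lemma 2.1, each $x\in Q_{p,q}(G)$ gives a flow with $\rho\ge p$ and cost at most $cx$, which is integral if $x$ is. Conversely, let $\rho(\phi)\ge p$, and let $x_\phi(e)$ be the minimum of 1 and the total flow on the arcs of $e$. Identifying $w^+,w,w^-$ shows that $x_\phi$ satisfies (1.1). It satisfies (1.2) because
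$$\phi(w^+,w^-)\le\min\{x_\phi([s,w]),x_\phi([w,t])\}.$$
Also, $cx_\phi\le c(\phi)$. By Theorem 2.2, our task is thus to find a cheapest integral flow with $\rho\ge p$.

A *cycle* is a unit circulation along a simple cycle of the network, whose arcs may be traversed forward or backward.

LEMMA 6.1. *Every cycle $z$ satisfies $|\rho(z)|\le2$.*

*Proof.* This is clear for a triangle on $w^+,w,w^-$. In any other cycle, a forward arc $(w^+,w^-)$ is immediately preceded by a forward arc from $s$ or immediately followed by a forward arc into $t$. Charge it to such an arc, and charge a forward arc $(s,t)$ to itself. A cycle has at most one forward arc at each terminal, and no arc is charged twice. So $\rho(z)\le2$. Reversing the cycle gives $\rho(z)\ge-2$. □

For $\mu\ge0$, put $c_\mu=c-\mu\rho$.

LEMMA 6.2. *Let $\phi,\psi$ be integral flows such that $\phi$ minimizes $c_\mu$ and $|\rho(\phi)-\rho(\psi)|\ge2$. In polynomial time one can find an integral flow $\psi'$ such that $c_\mu(\psi')\le c_\mu(\psi)$ and $\rho(\psi')$ is obtained by moving $\rho(\psi)$ two units toward $\rho(\phi)$.*

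*Proof.* Assume that $\rho(\phi)>\rho(\psi)$, the other case being symmetric. Decompose $\phi-\psi$ into cycles that agree with it in sign. By Lemma 6.1, one of them has $\rho=2$ or two of them have $\rho=1$. Let $z$ be that cycle or the sum of those two. Both $\psi+z$ and $\phi-z$ are flows. The optimality of $\phi$ gives $c_\mu(z)\le0$, so we take $\psi'=\psi+z$. □

THEOREM 6.3. *The MHPP with limits in $\{2,\infty\}$ can be solved in polynomial time.*

*Proof.* All flows in this proof are integral. Compute a cheapest flow $\phi^-$, and a flow $\phi^+$ that is cheapest among those maximizing $\rho$. If there is no flow or $\rho(\phi^+)<p$, the problem is infeasible. If $\rho(\phi^-)\ge p$, then $\phi^-$ is optimal.

Otherwise we use the usual Lagrangian search [12]. The points $(\rho(\phi^\pm),c(\phi^\pm))$ lie on the lower boundary of the convex hull of all points $(\rho(\phi),c(\phi))$. Let $\mu\ge0$ be the slope between them, and minimize $c_\mu$. If the minimizer is better than $\phi^\pm$, its point lies on that boundary strictly between theirs. We substitute it for $\phi^-$ if it has $\rho<p$, and for $\phi^+$ otherwise. After at most $k$ rounds, both $\phi^-$ and $\phi^+$ minimize $c_\mu$, and
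$$\rho(\phi^-)<p\le\rho(\phi^+).$$
If $\rho(\phi^+)=p$, then $\phi^+$ is optimal. So assume that $\rho(\phi^+)\ge p+1$.

Next we minimize $c_\mu$ for each parity of $\rho$, as is done for matchings of given parity (see [15]). For the parity of $\rho(\phi^+)$, the answer is $\phi^+$. A flow of the other parity is $\phi^+$ plus residual cycles, all of nonnegative $c_\mu$-cost and at least one with odd $\rho$. It therefore suffices to add to $\phi^+$ a cheapest odd residual cycle, if there is one. Such a cycle is contained in a cheapest odd closed walk, which is found by shortest path computations in the double cover that records parity.

Let $j\in\{p,p+1\}$, and suppose that flows of the parity of $j$ exist. Starting from the minimizer for this parity, apply Lemma 6.2 repeatedly, with $\phi^-$ or $\phi^+$, until $\rho=j$. The resulting flow $\psi_j$ is still a minimizer for its parity. Every flow $\psi$ of that parity with $\rho(\psi)\ge p$ has $\rho(\psi)\ge j$, and so
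$$c(\psi)=c_\mu(\psi)+\mu\rho(\psi)\ge c_\mu(\psi_j)+\mu j=c(\psi_j).$$
Hence the cheapest of the at most two flows $\psi_j$ is optimal. □

COROLLARY 6.4. *Every vertex of $Q_{p,q}(G)$ is half-integral.*

*Proof.* We first show that, for $c\ge0$, some half-integral flow is cheapest among all fractional flows with $\rho\ge p$. This is clear if a cheapest integral flow has $\rho\ge p$. Otherwise, take $\mu$ and $\phi^\pm$ from the search above and move $\phi^+$ toward $\phi^-$ by Lemma 6.2. We obtain either a minimizer of $c_\mu$ with $\rho=p$, or two minimizers with $\rho=p\pm1$, whose average we take. The resulting flow minimizes $c_\mu$ over all fractional flows and has $\rho=p$, so it is optimal.

Now let a vertex be the unique minimizer of a cost vector $c$, and take such a flow $\phi$ for the costs $\max\{c,0\}$. Raising $x_\phi$ to 1 on the edges of negative cost gives a half-integral minimizer of $c$ over $Q_{p,q}(G)$. It must be the given vertex. □

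## 7. Other sets of hop limits.

Fix a nonempty set $\Lambda\subseteq\{2,3,\dots,\infty\}$. A *$\Lambda$-instance* is an instance of the MHPP, with any number of paths, whose limits all belong to $\Lambda$.

THEOREM 7.1. (i) *If $\Lambda$ is $\{2\}$, $\{3\}$, or $\{\infty\}$, the polytope of every $\Lambda$-instance has a linear extended formulation of size $O(|N|+|E|)$.*

(ii) *For every other $\Lambda$, there are $\Lambda$-instances with arbitrarily many nodes whose polytopes have semidefinite extension complexity $2^{\Omega(|N|)}$.*

*Proof.* (i) This is known, and we recall the reason. Use the digraphs of [13, Lemma 2.1] for the limits 2 and 3, and the bidirected graph with unit capacities for $\infty$. The edges used by an integral flow of value $k$ form a solution, and every solution carries such a flow. Supersets of solutions are solutions. By flow integrality, the polytope therefore consists of the vectors $x\le1$ that dominate the edge loads of some flow of value $k$.

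(ii) Take $K_n$ with $p=q$ and $n=4p+2$. If $\Lambda$ contains 2 and another limit, Theorem 3.1 applies directly. Otherwise, join a new source $s'$ to $s$ by $p+q$ internally disjoint paths, called *handles*. Each of the $p+q$ required $s't$-paths must use exactly one handle. Consider the face on which all handle edges have value 1.

If $\Lambda$ contains limits $3\le L<L'$, give every handle length $L-2$, and ask for $p$ paths with limit $L$ and $q$ with limit $L'$. The face is a copy of $P_{p,q}(K_n,L'-L+2)$.

If $\Lambda=\{L\}$ with $4\le L<\infty$, give $p$ handles length $L-2$ and $q$ handles length $L-3$. The face is a copy of $P_{p,q}(K_n,3)$.

In both cases the graph has $O(n)$ nodes, and Theorem 3.1 applies. □

The *red-bounded assignment problem* asks for a cheapest perfect matching with at most $\ell$ red edges, given a bipartite graph with edge costs, a set of red edges, and an integer $\ell\ge0$.

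THEOREM 7.2. (i) *If $\Lambda=\{3\}$ or $\Lambda\subseteq\{2,\infty\}$, the MHPP on $\Lambda$-instances is solvable in polynomial time.*

(ii) *If $\Lambda=\{2,3\}$, it is polynomially equivalent to the red-bounded assignment problem.*

(iii) *For every other $\Lambda$, deciding feasibility is NP-hard.*

*Proof.* Part (i) follows from Theorems 6.3 and 7.1(i).

(ii) In both problems we may assume nonnegative costs. Consider a bipartite graph with classes $X,Y$ of equal size and $d\ge\ell$ red edges. Join $s$ to $X$ and $t$ to $Y$. Subdivide each red edge $xy$, $x\in X$, by a node $w$ joined to both terminals. The edge $xw$ inherits the cost of $xy$, and the other new edges are free. Ask for $|X|+d$ paths, of which $d-\ell$ have limit 2 and the others limit 3. All edges at the terminals must be used. So at each $w$ we find either $(s,w,t)$, or both $(s,x,w,t)$ and $(s,w,y,t)$. Reading the second case as the choice of $xy$, the path systems correspond to the perfect matchings with at most $\ell$ red edges, at equal cost.

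Conversely, take an instance with $p$ limits 2 and $q$ limits 3. We may assume that both terminals have degree at least $k$ and, after subdividing, that $[s,t]=\emptyset$. Form a bipartite graph with the edges at $s$ on the left and the edges at $t$ on the right, and join each edge $su$ to each edge $ut$. For each orientation $e=(u,v)$ of each edge inside $I$, add adjacent nodes $e'$ on the left and $e''$ on the right. Join $e'$ to each edge $vt$, and join $e''$ in red to each edge $su$. Finally, add $|\delta(s)|-k$ right nodes adjacent to all edges at $s$, and $|\delta(t)|-k$ left nodes adjacent to all edges at $t$.

The perfect matchings describe the systems of $k$ 3-$st$-paths that are edge-disjoint, except that an edge inside $I$ may be used once in each direction. The red edges count the paths of length 3. We give $\{su,ut\}$, $\{su,e''\}$, and $\{e',vt\}$ the costs $c(su)+c(ut)$, $c(su)+c(uv)$, and $c(vt)$, and all other edges cost 0. As in [13], opposite paths $(s,u,v,t)$ and $(s,v,u,t)$ can be replaced by $(s,u,t)$ and $(s,v,t)$ at no extra cost. Taking $\ell=q$ completes the reduction.

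(iii) Deciding whether there are $k$ edge-disjoint $L$-$st$-paths is NP-complete for every fixed finite $L\ge4$ [4], [14]. Only $\Lambda=\{3,\infty\}$ remains, and we reduce from satisfiability.

For a variable with $d$ occurrences, take a cycle with edges $e_1,\dots,e_{4d}$. Assign its $j$th occurrence to $e_{4j}$ if it is positive and to $e_{4j-1}$ if it is negative. The assigned edges are disjoint, and no cycle edge joins two of them. Let $(X,Y)$ be a bipartition of the union of the cycles. For each clause $C$, add nodes $C',C''$, and add the edges $C'x$ and $yC''$ for every edge $xy$, $x\in X$, assigned to an occurrence in $C$. Join $s$ to $X$ and to all $C'$, and join $t$ to $Y$ and to all $C''$. Ask for $|X|$ paths with limit 3 and one unrestricted path per clause.

The only 3-$st$-paths are $(s,x,y,t)$ with $xy$ a cycle edge. The restricted paths thus select a perfect matching of each cycle. Call a variable true if its odd-numbered edges are selected, so that an assigned edge stays free exactly when its literal is true. Once the restricted paths are deleted, every remaining unassigned cycle edge has an end of degree one. The other paths must begin with the edges $sC'$, one for each clause. Such a path can reach $t$ only through a free edge assigned to $C$. Conversely, one such edge $xy$ per clause gives edge-disjoint paths $(s,C',x,y,C'',t)$. Hence the instance is feasible if and only if the formula is satisfiable. □

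## 8. Concluding remarks.

For an arbitrary number of paths, we have shown that the common limits 2 and 3 studied in [13], together with the unrestricted case, are the only ones whose polytopes have formulations of polynomial size. Polynomial solvability extends further, to the mixture of 2 and $\infty$.

Three questions remain open. First, we have no complete linear description of $P_{p,q}(G,\infty)$ in the natural variables, even for $p=q=1$. Second, Theorem 3.1 is tight when $p$ and $q$ are proportional to $n$, but we do not know whether $P_{p,q}(K_n,\infty)$ always has a formulation of size $2^{O(\min\{p,q\})}n^{O(1)}$. Third, Theorem 7.2 does not settle the complexity for $\Lambda=\{2,3\}$, since we know of neither a polynomial algorithm nor a hardness proof for red-bounded assignment with costs written in binary.
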